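# The Price of Variance in Sampled Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Large extensive form games are usually solved from sampled estimates of counterfactual regrets. Gibson et al. (2012) proved that regret matching converges with any bounded, unbiased estimator, at a rate that involves both its range and its variance. We determine, up to logarithmic factors on every game tree, the best rate that a variance bound can guarantee. We give an update rule that takes linear time and accepts any unbiased estimator of bounded variance, including unbounded estimators with arbitrarily correlated errors. In two-player zero-sum games, its exploitability after $T$ iterations is $\tilde O(\omega\sqrt{\mathbf{Var}/T})$ plus a term of order $1/T$, with high probability. Here $\omega$ is the largest number of mutually incomparable information sets that one pure strategy can reach. We show that no algorithm can improve the leading term by more than a polylogarithmic factor, whatever the tree. In the parameters of the earlier theorem, the optimal leading term is $\Theta(|\mathcal I|\sqrt{\mathbf{Var}\ln(|A|/p)/T})$ at confidence $1-p$. Regret matching does not attain it.

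## Introduction

Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2008) approximates a Nash equilibrium of a two-player zero-sum game by repeatedly measuring the regret of each action at each information set. When exact measurement is too costly, Monte Carlo CFR (MCCFR) (Lanctot et al. 2009) substitutes sampled values. Gibson et al. (2012) showed that any bounded, unbiased estimator can serve, and gave a regret bound that decreases with its variance. Estimators with much lower variance have since been designed (Schmid et al. 2019; Davis, Schmid, and Bowling 2020).

Existing bounds reward this effort only in part. The bound of Gibson et al. contains the range of the estimator, so it stays of order $1/\sqrt T$ as the variance vanishes. It also grows linearly with the number of information sets. Farina, Kroer, and Sandholm (2020) obtain a logarithmic dependence on the failure probability and outline a refinement through Freedman's inequality, but they still pay for the range and for the regret incurred on the estimates. Stochastic mirror-prox (Juditsky, Nemirovski, and Tauvel 2011) and clipped extragradient (Gorbunov et al. 2022) do separate a $1/T$ term from a noise term. However, they measure noise by a norm of the entire error vector, which a bound on each action's variance controls only up to a power of the game size.

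Sharper results are known in special cases. For a single decision with heavy-tailed losses, Moulin, Esposito, and van der Hoeven (2025) obtain pseudo-regret that is logarithmic in the number of actions; see also Shibukawa and Ito (2026). With exact feedback, the optimal regret is known on every tree (Farina et al. 2022; Fan, Kroer, and Farina 2024; Soleymani et al. 2026). With trajectory feedback, specially designed estimators are nearly optimal (Bai et al. 2022; Fiegel et al. 2023). Other recent work relaxes conditional unbiasedness (Li, Chen, and Huang 2026; Guo and Ye 2026), which we retain.

This paper returns to the generic estimator and asks how fast a game can be solved given only a bound on the variance. We prove a regret bound that needs no boundedness. We then prove a self-play bound whose entire $1/\sqrt T$ term is proportional to the standard deviation of the estimates. Up to logarithms, the coefficient is the width of a player's decision tree, which can be far smaller than its size. Finally, we prove lower bounds that match this coefficient up to logarithms on every tree, and up to a constant in the worst case.

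## Background

We consider a finite two-player zero-sum game with perfect recall, whose utilities $u_i$ lie in an interval of known length $\Delta>0$. Player $i$ has information sets $\mathcal I_i$ and actions $A(I)$ at $I$, and $|A_i|=\max_I|A(I)|$. Forced moves are treated as chance moves, so $|A(I)|\ge2$. A player without decisions contributes zero to every bound below.

A **sequence** is a pair $(I,a)$, and $S_i$ is the number of sequences of player $i$. An information set $I'$ is a **child** of $(I,a)$ if $(I,a)$ is the player's last move before $I'$. This relation arranges $\mathcal I_i$ into a **decision forest**. A (reduced) **pure strategy** $s$ is a set of sequences that selects one action at each root and at each child of a selected sequence, and nothing else. We say that $s$ **reaches** these information sets. Let $V_i$ be the number of pure strategies. We identify a behavioral strategy $\sigma_i$ with the equivalent distribution $\sigma_i(s)=\prod_{(I,a)\in s}\sigma_i(I,a)$.

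The **width** $\omega_i$ is the largest number of information sets, none an ancestor of another, that one pure strategy reaches. It corresponds to the leaf count of Fan, Kroer, and Farina (2024).

For a profile $\sigma$, let $\pi_{-i}^\sigma(h)$ be the contribution of chance and the opponent to the probability of history $h$. The **counterfactual value** is
$$v_i(\sigma,I)=\sum_{h\in I}\pi^\sigma_{-i}(h)\,\mathbf E_\sigma[u_i\mid h].$$
Perfect recall gives $\pi^\sigma_{-i}(I):=\sum_{h\in I}\pi^\sigma_{-i}(h)\le1$. The **counterfactual regret** is $r(I,a)=v_i(\sigma_{(I\to a)},I)-v_i(\sigma,I)$, where $\sigma_{(I\to a)}$ plays $a$ at $I$ and otherwise follows $\sigma$. One **call** to an estimator at $\sigma$ returns estimates $\hat r(I,a)$ of these regrets.

The **regret** of player $i$ over profiles $\sigma^1,\dots,\sigma^T$ and the **exploitability** of a profile are
$$R_i^T=\max_s\sum_{t=1}^T\big(u_i(s,\sigma^t_{-i})-u_i(\sigma^t)\big),\qquad \mathrm{expl}(\sigma)=\frac12\sum_{i=1}^2\max_s u_i(s,\sigma_{-i}).$$
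The average profile $\bar\sigma$ satisfies $\mathrm{expl}(\bar\sigma)=(R_1^T+R_2^T)/(2T)$. **Regret matching** plays each action in proportion to the positive part of its cumulative estimated regret, and plays uniformly when no such regret is positive.

## Generalized Sampling without Boundedness

Our starting point is the following result.

**Theorem 1 (Gibson et al. 2012, Theorem 2).** *Let $p\in(0,1]$. Suppose the estimated counterfactual values are unbiased, the estimates for two actions at one information set differ by at most $\hat\Delta_i$, and each error $r-\hat r$ has variance at most $\mathbf{Var}$. Under regret matching, with probability at least $1-p$,*
$$\frac{R_i^T}{T}\le\left(\hat\Delta_i+\sqrt{\frac{\mathbf{Var}}{p}}\right)\frac{|\mathcal I_i|\sqrt{|A_i|}}{\sqrt T}.$$

Since the variance is at most $\hat\Delta_i^2$, removing all variance at a fixed range improves this bound by a factor of at most $1+1/\sqrt p$. We discard the range and assume only the following.

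**Assumption 1.** *Conditionally on everything preceding a call, including the queried profile, each $\hat r(I,a)$ has mean $r(I,a)$ and variance at most $\mathbf{Var}$.*

Errors within a call may be arbitrarily dependent. Our variance bound is conditional, whereas Theorem 1 uses the unconditional variance. We explain after Theorem 4 why an unconditional bound cannot give a logarithmic dependence on $p$. An estimator with range $\hat\Delta_i$ always has conditional variance at most $\hat\Delta_i^2$.

Our bounds count runs of consecutive decisions as single decisions. A **chain** $J$ is a list of information sets $I_1,\dots,I_m$ with actions $d_1,\dots,d_{m-1}$ such that $I_{k+1}$ is the only child of $(I_k,d_k)$. These $m-1$ sequences are the **links** of $J$, and all other sequences at $I_1,\dots,I_m$ are its **exits**. A pure strategy **visits** $J$ if it reaches $I_1$, in which case it contains exactly one exit of $J$.

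Fix any partition of $\mathcal I_i$ into chains; the partition into singletons is allowed. Let $N_i$ be the largest number of chains visited by a pure strategy, and put
$$L_i=\ln\frac{11\,S_i}{N_i\,p}.$$

**Lemma 1.** *Every partition satisfies $\omega_i\le N_i\le|\mathcal I_i|$ and $\ln V_i\le N_iL_i$. A partition with $N_i\le\omega_i(2+\log_2|\mathcal I_i|)$ can be found in linear time.*

The proof is in Appendix A. Our main results concern Algorithm 1, defined in the next section, which takes $O(S_i)$ operations per player and iteration in addition to its calls.

**Theorem 2.** *Let $p\in(0,1]$ and let Assumption 1 hold. If player $i$ runs Algorithm 1 in single mode, with one call per iteration, then against any adaptive opponent, with probability at least $1-p$,*
$$\frac{R_i^T}{T}\le3\Delta\sqrt{\frac{\ln V_i}{T}}+150\,N_i\sqrt{\frac{\mathbf{Var}\,L_i}{T}}+\frac{201\,\Delta N_i^2L_i}{T}.$$

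The first term has the optimal order for exact feedback with adversarial rewards and transitions (Soleymani et al. 2026). When we control both players, this term can be removed.

**Theorem 3.** *Let $p\in(0,1]$ and let Assumption 1 hold. If both players run Algorithm 1 in self-play mode, with two calls per iteration, then with probability at least $1-p$,*
$$\mathrm{expl}(\bar\sigma)\le\sum_{i=1}^2\left(150\,N_i\sqrt{\frac{\mathbf{Var}\,L_i}{T}}+\frac{107\,\Delta N_i^2L_i}{T}\right).$$

Both theorems are proved in Appendix B. To compare them with Theorem 1, note that $N_i^2L_i\le|\mathcal I_i|^2\ln(11|A_i|/p)$. The range $\hat\Delta_i$ has disappeared, and the factor $\sqrt{|A_i|/p}$ in the variance term has become $O(\sqrt{\ln(|A_i|/p)})$. By Lemma 1, the factor $|\mathcal I_i|$ can further be replaced by $\omega_i$ times logarithms.

The gain over general stochastic methods is also polynomial. Assumption 1 bounds the mean squared Euclidean norm of the error only by $S_i\mathbf{Var}$, and the sequence-form strategy space has diameter at least $\sqrt{\omega_i}$. The worst-case Euclidean guarantee is therefore of order at least $\sqrt{\omega_iS_i\mathbf{Var}/T}$. Theorem 3 improves on it by $\sqrt{S_i/\omega_i}$, up to logarithms. For example, if a player moves $H$ times with $A$ actions and makes one of $B$ observations between moves, then $S_i/\omega_i\ge A^H$.

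Our proofs need only an average form of the variance bound. It suffices that before each call there are numbers $\nu_J$, known to the algorithm, that bound the conditional variances of the $\hat r(I,a)$ in chain $J$ and satisfy
$$\sum_{J\text{ visited by }s}\nu_J\le N_i\mathbf{Var}\quad\text{for every pure strategy }s.\tag{1}$$
Under Assumption 1 we take $\nu_J=\mathbf{Var}$.

## A New Update Rule

We describe the rule for one player and omit the index $i$ where possible. Fix a queried profile $\sigma$ and a chain $J$. For an exit $e=(I_j,a)$ of $J$, define
$$\sigma_J(e)=\sigma(I_j,a)\prod_{k<j}\sigma(I_k,d_k),\qquad g(e)=r(I_j,a)+\sum_{k<j}r(I_k,d_k).$$
Thus $\sigma_J$ is a distribution on the exits of $J$. We estimate $g(e)$ by
$$\hat g(e)=\hat r(I_j,a)+\sum_{k<j}\ \sum_{a'\in A(I_k)}\sigma(I_k,a')\big(\hat r(I_k,d_k)-\hat r(I_k,a')\big),$$
and we set
$$h(e)=\sum_{k<j}\big(1-\sigma(I_k,d_k)\big),\qquad\kappa(e)=\nu_J\big(1+2h(e)\big)^2.$$
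For a function $\phi$ on exits, let $\langle\sigma_J,\phi\rangle$ be its mean under $\sigma_J$, and let $\bar\phi(e)=\phi(e)-\langle\sigma_J,\phi\rangle$ for each exit $e$ of $J$. Let $\phi(s)$ be the sum of $\phi$ over the exits in $s$. Sums and products over $e$ in the analysis of the algorithm always range over exits.

**Proposition 1.** *(i) We have $g(s)=u_i(s,\sigma_{-i})-u_i(\sigma)$, $\langle\sigma_J,g\rangle=0$, and $|g(e)|\le\Delta$. (ii) Conditionally on the past, $\hat g(e)$ has mean $g(e)$ and variance at most $\kappa(e)$. Moreover, $\langle\sigma_J,\kappa\rangle\le13\nu_J$.*

The proof is in Appendix A. Part (ii) says that, on average, a chain of any length is only a constant factor noisier than one information set.

Let $[x]_\tau$ denote $x$ clipped to $[-\tau,\tau]$. Given a threshold $\tau\ge2\Delta$, we split each estimate into a **core** $c$ and an **overflow** $o$, and we include a **bonus** $b$ in the overflow:
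$$c(e)=[\hat g(e)]_\Delta,\qquad b(e)=\min\{\kappa(e)/\tau,\,4\tau\},\qquad o(e)=[\hat g(e)]_\tau-c(e)+b(e).\tag{2}$$

Strategies are updated by reweighting. Let $f$ be a positive function on exits, extended by $1$ on links. For a fully mixed strategy $\mu$, compute from the leaves upward
$$Z(I,a)=f(I,a)\prod_{I'\text{ child of }(I,a)}Z(I'),\qquad Z(I)=\sum_a\mu(I,a)Z(I,a),$$
and put $(\mu\odot f)(I,a)=\mu(I,a)Z(I,a)/Z(I)$. The product of these probabilities along a pure strategy telescopes, so $(\mu\odot f)(s)$ is proportional to $\mu(s)\prod_{e\in s}f(e)$. The same pass with $\mu\equiv f\equiv1$ gives the uniform distribution on pure strategies.

**Algorithm 1** Reweighting with split estimates

1. Set $\tau=2\Delta+\sqrt{T\,\mathbf{Var}/L}$.
2. Set $1/\eta=18\Delta N+72\tau$. In single mode, add $\Delta\sqrt{2T/\ln V}$ to $1/\eta$.
3. Let $\mu_i^1$ be uniform on pure strategies.
4. For $t=1,\dots,T$:
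   - **(a)** In single mode, set $\sigma_i^t=\mu_i^t$. In self-play mode, call the estimator at $(\mu_1^t,\mu_2^t)$, compute the core $\bar c^{\,\circ}$ centered under $\mu_i^t$, and set $\sigma_i^t=\mu_i^t\odot\exp(\eta\bar c^{\,\circ})$.
   - **(b)** Call the estimator at $\sigma^t$ and compute $\bar c$ and $\bar o$, centered under $\sigma_i^t$.
   - **(c)** Set $\mu_i^{t+1}=\mu_i^t\odot f^t$, where $f^t(e)=\exp(\eta\bar c(e))\,(1+\eta\bar o(e))$.

The two factors in step (c) serve different purposes. The exponential factor carries the true regrets and allows the players' errors to cancel in self-play. Large errors are kept out of it, because simultaneous outliers at many information sets would multiply and distort the strategy at their ancestors. The linear factor has mean one on each chain, so these outliers do not accumulate in the normalizer.

Several ingredients come from earlier work. Exponential weights on a tree are due to Takimoto and Warmuth (2003) and Farina et al. (2022). The linear factor is the Prod update of Cesa-Bianchi, Mansour, and Stoltz (2007). Step (a) is an extragradient step (Nemirovski 2004). The bonus follows the idea of Exp3.P (Auer et al. 2002), and truncation is a standard treatment of heavy tails (Bubeck, Cesa-Bianchi, and Lugosi 2013). Our additions are the split (2) between the two kinds of update and the chain estimates of Proposition 1.

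With singleton chains, $b$ is constant on each chain and cancels in $\bar o$. The individual $\nu_J$ are then not needed, and reweighting touches only the information sets with nonzero estimates and their ancestors.

As an example, take singleton chains and the probing estimator of Gibson et al. It reaches $I$ with probability $q_i(I)\pi^\sigma_{-i}(I)$, where $q_i(I)\ge\delta$ is the contribution of sampling player $i$'s actions. On reaching $I$ it has $|\hat r|\le\Delta/q_i(I)$, and otherwise $\hat r=0$. We may therefore use $\nu_I=\Delta^2\pi^\sigma_{-i}(I)/\delta$. If the player moves at most $H$ times in a play, (1) holds with $N\mathbf{Var}=\Delta^2H/\delta$. The variance term becomes $150\Delta\sqrt{NHL/(\delta T)}$. It grows as $1/\sqrt\delta$, whereas Theorem 1, with $\hat\Delta_i=\Delta/\delta$, grows as $1/\delta$.

For computing an equilibrium, the variance need not be known in advance.

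**Corollary 1.** *Suppose Assumption 1 holds with $\mathbf{Var}$ unknown, and let $m=\lceil\log_2T\rceil+1$. Using $O(mT)$ calls, one can find a profile that, with probability at least $1-p$, satisfies the bound of Theorem 3 up to a universal constant, with $L_i$ replaced by $\ln(11mS_i/p)$.*

The proof is in Appendix B.

## Lower Bounds

We first show that the update rule had to change.

**Proposition 2.** *Let $A\ge2$, $0<p\le1/20$ and $\mathbf{Var}>0$. For every sufficiently large even $T$, there is a game with one information set and $A$ actions, and a bounded estimator satisfying Assumption 1, such that with probability at least $p$ regret matching has*
$$\frac{R_1^T}{T}\ge\frac1{36}\sqrt{\frac{(A-1)\mathbf{Var}}{pT}}.$$

Next, a **solver** is any randomized algorithm that knows the game tree, the chance probabilities, $\Delta$ and $\mathbf{Var}$, and outputs a profile $\sigma$. It learns about the utilities through $T$ calls at adaptively chosen profiles. It may see the estimated counterfactual values as well as the estimated regrets.

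**Theorem 4.** *Fix $\Delta,\mathbf{Var}>0$. In each case below, for all sufficiently large $T$ and every solver, there is a game with utility range at most $\Delta$, and a bounded estimator satisfying Assumption 1, for which the stated bound holds.*

*(i) Prescribe any decision forests for the players, with $\omega=\max\{\omega_1,\omega_2\}\ge1$. With probability greater than $1/4$,*
$$\mathrm{expl}(\sigma)\ge\frac{\omega}{160\log_2(2\omega)}\sqrt{\frac{\mathbf{Var}}T}.$$

*(ii) Let $0<p\le1/8$. Let player 1 have $n$ information sets, all of them roots with $A\ge2$ actions, and let player 2 have none. With probability greater than $p$,*
$$\mathrm{expl}(\sigma)\ge\frac n{23}\sqrt{\frac{\mathbf{Var}\,\ln(A/p)}T}.$$

The proofs are in Appendix C. Part (i) and Lemma 1 show that, for $p=1/4$, the leading term of Theorem 3 is optimal on every pair of forests up to a factor $O(\log^{5/2}(S_1+S_2))$. Part (ii) shows that it is optimal up to a universal constant as a function of $|\mathcal I|$, $|A|$, $p$, $\mathbf{Var}$ and $T$.

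Part (i) also explains the conditioning in Assumption 1. For $p\le1/4$, an estimator could have variance $\mathbf{Var}/(4p)$ throughout a run with probability $4p$, and be exact otherwise. Its unconditional variance is at most $\mathbf{Var}$, yet every solver can be made to err by order $\sqrt{\mathbf{Var}/(pT)}$ with probability greater than $p$.

## Conclusion

A variance bound on estimated counterfactual regrets is enough to solve a game at the rate $\tilde O(\omega\sqrt{\mathbf{Var}/T})$, apart from a term of order $1/T$. No method can do substantially better on any tree. Once the leading term dominates, halving the variance halves the number of calls that our guarantee requires.

Some questions remain. The bounds for a fixed tree differ by logarithmic factors. We do not claim that the coefficient of $1/T$ is optimal, and smaller coefficients are known with exact feedback. Finally, our constants are not tuned, and we have not compared the algorithm with MCCFR experimentally.

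## Appendix A

This appendix proves the two structural results.

**Proof of Lemma 1.** Incomparable information sets lie in different chains, so $\omega\le N\le|\mathcal I|$. A pure strategy is determined by its exits, of which it has at most $N$. Hence $V\le\sum_{k\le N}\binom Sk\le(3S/N)^N$, and $\ln V\le NL$.

For the last claim we adapt the heavy path decomposition of Sleator and Tarjan (1983). At each $I$, choose an action $d(I)$ with the most information sets below it. Make $(I,d(I))$ a link if it has exactly one child. These links define a partition into chains.

The chains visited by a pure strategy form a forest. It has at most $\omega$ leaves, and therefore at most $\omega$ nodes with two or more children. Suppose a visited chain has exactly one child, and let $(I,a)$ be the exit taken. This sequence has exactly one child and is not a link, so $a\ne d(I)$. At most half of the information sets below $I$ then lie below $(I,a)$. Each root-to-leaf path therefore contains at most $\log_2|\mathcal I|$ such chains. Adding the three counts gives the claim. ∎

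**Proof of Proposition 1.** (i) Write $v(I)=v_i(\sigma,I)$ and $v(I,a)=v_i(\sigma_{(I\to a)},I)$. Let $w(I,a)$ be the sum of $\pi^\sigma_{-i}(z)u_i(z)$ over terminal histories $z$ in which player $i$'s last move is $(I,a)$. Define $w(\emptyset)$ likewise for those in which the player never moves. Then
$$v(I,a)=w(I,a)+\sum_{I'\text{ child of }(I,a)}v(I'),\qquad u_i(\sigma)=w(\emptyset)+\sum_{I\text{ root}}v(I).\tag{3}$$
Summing $r(I,a)=v(I,a)-v(I)$ over all sequences in $s$ gives the usual CFR decomposition,
$$g(s)=\sum_{(I,a)\in s}r(I,a)=\sum_{(I,a)\in s}w(I,a)-\sum_{I\text{ root}}v(I)=u_i(s,\sigma_{-i})-u_i(\sigma).$$
Grouping terms by information set gives
$$\langle\sigma_J,g\rangle=\sum_{j}\Big(\prod_{k<j}\sigma(I_k,d_k)\Big)\sum_a\sigma(I_j,a)r(I_j,a)=0.$$
Let $\sigma^e$ take the links leading to $e$ and then $e$ itself, and otherwise follow $\sigma$. Applying (3) along the chain shows that $g(e)=v_i(\sigma^e,I_1)-v_i(\sigma,I_1)$. Thus $|g(e)|\le\pi^\sigma_{-i}(I_1)\Delta\le\Delta$.

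(ii) Put $\rho_k=1-\sigma(I_k,d_k)$ for $k<m$. The $k$th inner sum in $\hat g(e)$ has mean $r(I_k,d_k)$. Its term with $a'=d_k$ vanishes, so its standard deviation is at most $2\rho_k\sqrt{\nu_J}$. The triangle inequality in $L^2$ gives the variance bound $\kappa(e)$.

Now draw $e=(I_j,a)$ from $\sigma_J$ and let $P_k=\mathbf P[j\ge k]$. Then $\rho_kP_k=\mathbf P[j=k]$ and $h(e)=\sum_{k<m}\rho_k\mathbf 1[j>k]$. Therefore
$$\langle\sigma_J,h\rangle\le\sum_k\rho_kP_k\le1,\qquad\langle\sigma_J,h^2\rangle\le2\sum_k\rho_k\sum_{l\ge k}\rho_lP_l\le2\sum_k\rho_kP_k\le2.$$
It follows that $\langle\sigma_J,\kappa\rangle\le(1+4+8)\nu_J$. ∎

## Appendix B

We prove Theorems 2 and 3 under condition (1), and then Corollary 1. For a single call, $\mathbf E$ denotes expectation over the estimates given the past. The notation $\mathbf E_\sigma$ denotes expectation over $s\sim\sigma_i$ with the estimates held fixed. In both modes,
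$$\tau\ge2\Delta,\qquad\eta\tau\le1/72,\qquad\eta\Delta N\le1/18.$$

Consider a call at $\sigma$. Put $\xi=[\hat g]_\tau-g$ and $B_J=\langle\sigma_J,b\rangle$. Proposition 1 gives $B_J\le13\nu_J/\tau$.

Since $|g|\le\Delta\le\tau/2$, we have $|\xi|\le\min\{|\hat g-g|,\,3\tau/2\}$. The core $c$ lies between $g$ and $[\hat g]_\tau$, so $|c-g|\le|\xi|$ and $|o-b|\le|\xi|$. The inequality $(x-\tau/2)^+\le x^2/(2\tau)$ gives
$$|\mathbf E\xi|\le\mathbf E(|\hat g|-\tau)^+\le\mathbf E(|\hat g-g|-\tau/2)^+\le\kappa/(2\tau).$$
Combining these facts with the definition of $b$, we obtain at every exit
$$|\mathbf E\xi|\le b/2,\qquad\mathbf E\xi^2\le\tau b,\qquad\mathbf Eo^2\le(\sqrt{\tau b}+b)^2\le9\tau b,\qquad-\tau\le o\le5\tau.\tag{4}$$
In particular $|\eta\bar o|\le1/12$. So $f^t$ is positive, and $\ln(1+\eta\bar o)\ge\eta\bar o-\eta^2\bar o^2$.

Let $Z_t=\sum_s\mu_i^t(s)\prod_{e\in s}f^t(e)$. The first lemma bounds the true regret in terms of these normalizers.

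**Lemma 2.** *In either mode, with probability at least $1-p/4$,*
$$R_i^T\le\frac1\eta\Big(\ln V+\sum_{t=1}^T\ln Z_t\Big)+16\tau NL+\frac{26\,TN\,\mathbf{Var}}\tau.$$

**Proof.** Fix an exit $e$ of a chain $J$, and consider the call in step (b) of iteration $t$. Define
$$X^t(e)=g(e)-\tfrac1\eta\ln f^t(e),\qquad Y=-\bar\xi(e)+\eta\bar o(e)^2,\qquad\beta=b(e)+B_J.$$
Because $\bar g=g$, we have $\bar c+\bar o=g+\bar\xi+b-B_J$. Hence
$$X^t(e)-2B_J\le Y-\beta.$$

By (4) and Jensen's inequality, $|\mathbf E\bar\xi|\le\beta/2$, $\mathbf E\bar\xi^2\le2\tau\beta$ and $\mathbf E\bar o^2\le18\tau\beta$. Thus $\eta\bar o^2$ lies in $[0,\tau/2]$, has mean at most $\beta/4$, and has second moment at most $\tau\beta/8$. It follows that
$$Y\le\tfrac72\tau,\qquad\mathbf EY\le\tfrac34\beta,\qquad\mathbf EY^2\le\big(\sqrt2+1/\sqrt8\big)^2\tau\beta\le4\tau\beta.$$
Set $\lambda=1/(16\tau)$. Since $\exp(x)\le1+x+x^2$ for $x\le1$, we get $\mathbf E\exp(\lambda Y)\le1+\lambda\beta\le\exp(\lambda\beta)$. The quantity $\beta$ is determined before the call. Iterating over $t$ shows that
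$$M(e)=\lambda\sum_{t=1}^T\big(X^t(e)-2B_J^t\big)$$
is such that $\exp M(e)$ has expectation at most $1$.

By Markov's inequality, $\sum_e\exp M(e)\le4S/p$ with probability at least $1-p/4$. Put $\ell=\ln(4S/(Np))>0$ and use $x\le\ell+\exp(x-\ell)$. On this event, every pure strategy satisfies
$$\sum_{e\in s}M(e)\le N\ell+N\le NL.$$
Together with (1) and $B_J\le13\nu_J/\tau$, this gives
$$\sum_t\sum_{e\in s}X^t(e)\le16\tau NL+26\,TN\,\mathbf{Var}/\tau.$$
Finally, $\mu_i^1(s)=1/V$ and $\mu_i^{T+1}(s)\le1$ imply $\sum_t\sum_{e\in s}\ln f^t(e)\le\ln V+\sum_t\ln Z_t$. The lemma follows from Proposition 1(i). ∎

To bound the normalizers, define for a call at $\sigma$
$$x(e)=\mathbf P_{s\sim\sigma_i}[e\in s],\qquad Q=\sum_ex(e)\big(\xi(e)^2+o(e)^2\big),$$
$$\zeta(s)=\bar c(s)-g(s),\qquad\Lambda(s)=\prod_{e\in s}\big(1+\eta\bar o(e)\big).$$

**Lemma 3.** *The following hold.*

*(i) $\mathbf E_\sigma\bar c(s)=0$ and $\mathbf E_\sigma\zeta^2\le Q$.*

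*(ii) If a function $F$ on pure strategies has $\mathbf E_\sigma F=0$ and $|\eta F|\le1/3$, then*
$$\ln\mathbf E_\sigma[\exp(\eta F)\Lambda]\le4\eta^2\,\mathbf E_\sigma F^2+\eta^2Q.$$

*(iii) With probability at least $1-p/4$, the sum of $Q$ over a fixed number $k$ of successive calls is at most $260\,kN\,\mathbf{Var}+28N\tau^2L$.*

**Proof.** We can sample $s$ by drawing an exit from each $\sigma_J$ independently and keeping the visited chains. Whether a chain is visited depends only on the draws at its ancestors. Reveal the draws with ancestors first. For any function $\phi$ on exits, the terms of $\bar\phi(s)$ are then martingale differences. Therefore
$$\mathbf E_\sigma\bar\phi(s)=0,\qquad\mathbf E_\sigma\bar\phi(s)^2=\sum_ex(e)\bar\phi(e)^2\le\sum_ex(e)\phi(e)^2,\qquad\mathbf E_\sigma\prod_{e\in s}(1+\bar\phi(e))=1.$$
Taking $\phi=c$ and $\phi=c-g$ proves (i).

Taking $\phi=\eta o$ gives $\mathbf E_\sigma\Lambda=1$ and $-\mathbf E_\sigma\ln\Lambda\le\eta^2Q$. With $y=\sqrt\Lambda-1$, we obtain
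$$\mathbf E_\sigma y^2=2\,\mathbf E_\sigma(1-\sqrt\Lambda)\le-\mathbf E_\sigma\ln\Lambda\le\eta^2Q.$$
Let $z=\exp(\eta F)-1$. Then $|z|\le1.2|\eta F|\le1/2$ and $z\le\eta F+\eta^2F^2$. Hence
$$z\Lambda=z+2zy+zy^2\le z+2z^2+y^2\le\eta F+4\eta^2F^2+y^2.$$
Since $\ln\mathbf E_\sigma[(1+z)\Lambda]\le\mathbf E_\sigma[z\Lambda]$, part (ii) follows.

For (iii), equations (4) and (1) give $0\le Q\le28N\tau^2$ and
$$\mathbf EQ\le10\tau\sum_ex(e)b(e)\le130N\,\mathbf{Var}.$$
The variable $W=Q/(28N\tau^2)$ lies in $[0,1]$, so $\mathbf E\exp(W)\le\exp(2\mathbf EW)$. Iterate over the calls, apply Markov's inequality, and use $\ln(4/p)\le L$. ∎

**Proof of Theorem 2.** Here $\sigma_i^t=\mu_i^t$, so $Z_t=\mathbf E_{\sigma^t}[\exp(\eta F)\Lambda]$ with $F(s)=\bar c(s)=g(s)+\zeta(s)$. We have $|F|\le2\Delta N$. The variable $g(s)$ has mean zero and range at most $\Delta$, so $\mathbf E_{\sigma^t}F^2\le\Delta^2/2+2Q$. Lemma 3(ii) gives
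$$\ln Z_t\le2\eta^2\Delta^2+9\eta^2Q.$$
Apply Lemma 2, and Lemma 3(iii) with $k=T$. Since $9\eta\le1/(8\tau)$, with probability at least $1-p/2$,
$$R_i^T\le\frac{\ln V}\eta+2\eta T\Delta^2+19.5\,\tau NL+58.5\,\frac{TN\,\mathbf{Var}}\tau.$$
By the choice of $\eta$ and Lemma 1, the first two terms total at most $\Delta\sqrt{8T\ln V}+18\Delta N^2L+72\tau NL$. Substituting $\tau$ yields
$$R_i^T\le\Delta\sqrt{8T\ln V}+150N\sqrt{T\,\mathbf{Var}\,L}+201\Delta N^2L.\qquad∎$$

**Proof of Theorem 3.** Fix an iteration and omit $t$ from the strategies. Mark quantities from the call at $\mu$ with a circle, and let $K_i=\mathrm{KL}(\sigma_i\|\mu_i)$ be the divergence between the distributions on pure strategies.

Step (a) gives $\sigma_i(s)=\mu_i(s)\exp(\eta\bar c^{\,\circ}(s))/Z^\circ$ for a normalizer $Z^\circ$. By Lemma 3(i) and Jensen's inequality, $Z^\circ\ge1$. Consequently,
$$\sigma_i(s)\le\exp(2\eta\Delta N)\mu_i(s)\le2\mu_i(s),\qquad K_i=\eta\,\mathbf E_\sigma\bar c^{\,\circ}-\ln Z^\circ.$$
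Define $F(s)=\bar c(s)-\bar c^{\,\circ}(s)+\mathbf E_\sigma\bar c^{\,\circ}$. Then $\mathbf E_\sigma F=0$ and $|\eta F|\le6\eta\Delta N\le1/3$. Changing measure from $\mu_i$ to $\sigma_i$ gives
$$\ln Z_t=-K_i+\ln\mathbf E_\sigma[\exp(\eta F)\Lambda].\tag{5}$$

By Proposition 1(i), $F$ differs by a constant from $D+\zeta-\zeta^\circ$, where $D(s)=u_i(s,\sigma_{-i})-u_i(s,\mu_{-i})$. Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, gives $D(s)^2\le\Delta^2K_{-i}/2$. Lemma 3(i) and $\sigma_i\le2\mu_i$ give $\mathbf E_\sigma\zeta^2\le Q$ and $\mathbf E_\sigma(\zeta^\circ)^2\le2Q^\circ$. Since $F$ is centered,
$$\mathbf E_\sigma F^2\le3\big(\Delta^2K_{-i}/2+Q+2Q^\circ\big).$$
Restoring the player index, equation (5) and Lemma 3(ii) yield
$$\frac{\ln Z_{t,i}}{\eta_i}\le-\frac{K_i}{\eta_i}+6\eta_i\Delta^2K_{-i}+24\eta_i(Q_i+Q_i^\circ).$$
Both step sizes are at most $1/(18\Delta)$. When we add these inequalities for the two players, the divergences therefore contribute at most zero.

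Apply Lemma 2, and Lemma 3(iii) with $k=2T$, to each player. All four events hold with probability at least $1-p$. Using $24\eta_i\le1/(3\tau_i)$ and $\ln V_i\le N_iL_i$, we find
$$\begin{aligned}R_1^T+R_2^T&\le\sum_i\Big(18\Delta N_i^2L_i+98\,\tau_iN_iL_i+\frac{200\,TN_i\mathbf{Var}}{\tau_i}\Big)\\&\le\sum_i\Big(298N_i\sqrt{T\,\mathbf{Var}\,L_i}+214\Delta N_i^2L_i\Big).\end{aligned}$$
Dividing by $2T$ completes the proof. ∎

**Proof of Corollary 1.** Exploitability is at most $\Delta$, so we may assume $\mathbf{Var}\le\Delta^2T$. Run self-play with failure probability $p/2$ for each guess $4^k\Delta^2/T$, $0\le k<m$. Some guess lies between $\mathbf{Var}$ and $\max\{4\mathbf{Var},\Delta^2/T\}$. By Theorem 3, its output satisfies the claimed bound with probability at least $1-p/2$.

It remains to select among the outputs. For each output $\bar\sigma$ and player $i$, make $T$ independent calls at $(\sigma_i',\bar\sigma_{-i})$, where $\sigma'_i$ takes every link with probability one. At this profile $h\equiv0$, so each $\hat g(e)$ has variance at most $\mathbf{Var}$.

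Estimate $g(e)$ by the median of the means of $\lceil8\ln(1/q)\rceil$ equal groups, with $q=p/(4mS_i)$. The error is $O(\sqrt{\mathbf{Var}\ln(1/q)/T})$ with probability at least $1-q$ (Lugosi and Mendelson 2019, Theorem 2). The same holds for calls that satisfy only Assumption 1: given the past, each group mean is within twice its standard deviation bound with probability at least $3/4$, and Azuma's inequality applies to the number of groups that fail. If $T$ is smaller than the number of groups, the corollary is trivial.

By Proposition 1(i),
$$\max_su_i(s,\bar\sigma_{-i})-u_i(\bar\sigma)=\max_sg(s)-\mathbf E_{s\sim\bar\sigma_i}g(s).$$
The right side is computed by one pass over the forest, and substituting the estimates changes it by at most $2N_i$ times their largest error. Its sum over $i$ is $2\,\mathrm{expl}(\bar\sigma)$. Return the output with the smallest estimated exploitability, and apply a union bound. ∎

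## Appendix C

This appendix proves the lower bounds.

**Proof of Proposition 2.** We use rare outliers, as Moulin, Esposito, and van der Hoeven (2025) do in their examples. Put
$$q=\frac{10p}T,\qquad M=\sqrt{\frac{(A-1)\mathbf{Var}}{2q}},\qquad\epsilon=\frac M{2T}.$$
Take $T\ge10$ large enough that $\epsilon\le\Delta$. Action 1 has value $\epsilon$ and the others have value $0$. Independently on each call, with probability $q$, the estimator picks a uniform action $a\ne1$ and adds $\pm M$ to its value with a uniform sign. The estimated regret of any action $a'$ is unbiased, with variance
$$\frac{qM^2}{A-1}\sum_{a\ne1}\big(\mathbf 1[a=a']-\sigma(a)\big)^2\le\mathbf{Var}.$$

Consider the event that exactly one perturbation occurs, that it is positive, and that it falls in iterations $2,\dots,T/2$. Its probability is
$$(T/2-1)(q/2)(1-q)^{T-1}\ge2p(1-10p)\ge p.$$
On this event, regret matching plays action 1 from iteration 2 through the perturbed iteration. Afterwards, the perturbed action always has cumulative estimated regret at least $M-\epsilon T=\epsilon T$, while action 1 has at most $\epsilon T$. Action 1 thus has probability at most $1/2$ in each of the last $T/2$ iterations. Hence $R_1^T/T\ge\epsilon/4$, which gives the claim because $8\sqrt{20}<36$. ∎

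**Proof of Theorem 4.** We first use Gaussian noise and make the estimators bounded at the end. Assume without loss of generality that $\omega=\omega_1$.

Realize player 1's forest as follows. At the start and after each sequence, chance chooses uniformly among stopping the game and moving to each available root or child. Realize player 2's forest, if any, in the same way behind a separate initial chance outcome, with all utilities zero there. Player 2's strategy is then irrelevant, and
$$\mathrm{expl}(\sigma)=\tfrac12\big(\max_su_1(s)-u_1(\sigma)\big).$$
By choosing the stopping utilities, we can give each $w(I,a)$ in (3) either of the values $0$ and $\epsilon$. The utility range is at most $\Delta$ once $\epsilon$ is small enough, which is our only requirement on $T$. We specify estimates $\hat v(I,a)$ and set $\hat v(I)=\sum_a\sigma(I,a)\hat v(I,a)$. The variance of $\hat r(I,a)=\hat v(I,a)-\hat v(I)$ is then at most four times the largest variance of a $\hat v(I,a)$.

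*Part (i).* Take incomparable information sets $I_1,\dots,I_\omega$ reached by one pure strategy. Number them in depth-first order, so that the indices below any sequence form an interval. Choose two actions $a_j^+,a_j^-$ at each $I_j$. For $\theta\in\{+,-\}^\omega$, set $w(I_j,a_j^{\theta_j})=\epsilon$ for each $j$, and set all other $w$ to zero. The best payoff is $\omega\epsilon$, so
$$\mathrm{expl}(\sigma)\ge\frac{\omega\epsilon}2\,\Phi,\qquad\text{where}\quad\Phi=\frac1\omega\sum_j\big(1-\sigma(I_j,a_j^{\theta_j})\big).$$

The value at every ancestor of $I_j$ may reveal information about $\theta_j$. We limit this information by correlating the noise through the binary tree mechanism from differential privacy (Dwork et al. 2010; Chan, Shi, and Song 2011).

Let $m=\lfloor\log_2\omega\rfloor+1$. A **block** is a set $\{k2^l+1,\dots,(k+1)2^l\}$ contained in $\{1,\dots,\omega\}$. Each index belongs to at most $m$ blocks, and each interval is a disjoint union of at most $2m$ blocks. For a block $C$, let $e_C$ be the deepest sequence above all $I_j$ with $j\in C$, or the empty sequence if there is none. Write $\pi(e\to\cdot)$ for the product of player 1's action probabilities after a sequence $e$ up to a given descendant, with $\pi(e\to e)=1$.

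On a call at $\sigma$, add independent $\mathcal N(0,\gamma^2)$ noise, where $\gamma^2=\mathbf{Var}/(8m)$, to each of the numbers
$$w(I_j,a_j^+),\qquad w(I_j,a_j^-),\qquad U_C=\sum_{j\in C}\pi(e_C\to I_j)\,\epsilon\,\sigma(I_j,a_j^{\theta_j}).\tag{6}$$
Report the noisy $w(I_j,a_j^\pm)$ as $\hat v(I_j,a_j^\pm)$. For a sequence $e$ above some $I_j$, partition its interval of indices into at most $2m$ blocks. By (3), $v(e)=\sum_C\pi(e\to e_C)U_C$ over these blocks. Report this sum with the noisy $U_C$. All remaining action values are zero and are reported exactly. Each estimate is unbiased with variance at most $2m\gamma^2$, so Assumption 1 holds.

The solver's observations are functions of its queries and the noisy numbers (6). Flipping $\theta_j$ changes at most $m+2$ of their means, each by at most $\epsilon$. Choose $\epsilon=\sqrt{\mathbf{Var}/T}/(10m)$. By the chain rule, the divergence between the two laws of the whole interaction is at most
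$$\frac{T(m+2)\epsilon^2}{2\gamma^2}\le\frac{12m^2T\epsilon^2}{\mathbf{Var}}<\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

For uniformly random $\theta$, the output therefore satisfies $\mathbf E\,\sigma(I_j,a_j^{\theta_j})\le(1+1/4)/2=5/8$ for each $j$. Hence $\mathbf E\Phi\ge3/8$. Since $\Phi\le1$, we have $\mathbf P[\Phi\ge1/8]\ge2/7$. For some fixed $\theta$, then, $\mathrm{expl}(\sigma)\ge\omega\epsilon/16$ with probability at least $2/7>1/4$. The claim follows from $m\le\log_2(2\omega)$.

*Part (ii).* Put $\gamma^2=\mathbf{Var}/4$, $K=\frac18\ln(A/p)$ and $\epsilon=\gamma\sqrt{K/T}$. For a hidden action $a^*$, set $w(I,a)=\epsilon\mathbf 1[a=a^*]$ at every $I$. Each call reports $\hat v(I,a)=w(I,a)+\gamma G_a$, where the independent standard normal variables $G_a$ are shared by all information sets. Assumption 1 holds.

From the solver's output, guess $a^*$ to be an action with the largest average probability over the $n$ information sets. If the guess is wrong, then $a^*$ has average probability at most $1/2$, and so
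$$\mathrm{expl}(\sigma)\ge\frac{n\epsilon}4\ge\frac n{23}\sqrt{\frac{\mathbf{Var}\ln(A/p)}T}.$$

The laws of the observations under two hidden actions have divergence $K$, and each has divergence $K/2$ from the law with $\epsilon=0$. We use two standard testing bounds (Tsybakov 2009, Chapter 2).

If $A\ge1/p$, then $A\ge8$ and $K\le\frac14\ln A$. Fano's inequality shows that for some $a^*$ the error probability is at least
$$1-\frac{K/2+\ln2}{\ln A}\ge1-\frac18-\frac13>p.$$
If $A<1/p$, then $K\le\frac14\ln(1/p)$. The Bretagnolle–Huber inequality shows that for one of any two hidden actions the error probability is at least $\exp(-K)/4\ge p^{1/4}/4>p$.

*Bounded estimators.* In either construction, clip each underlying standard normal variable to $[-M,M]$. The clipped variables remain independent and centered, with variance at most one. The estimator is therefore bounded and still satisfies Assumption 1. As $M\to\infty$, the probability that any variable is clipped during the $T$ calls tends to zero. Our probability bounds exceed $1/4$ and $p$ strictly, so both conclusions hold for sufficiently large $M$. ∎
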